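\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Detecting weak short-range non-Gaussianity in harmonic space: how many phases are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Empirical process tests for Gaussianity of the cosmic microwave background use only the moduli of the harmonic coefficients $a_{\ell m}$, $\ell\le L$. We bound the information in these moduli together with any prescribed set of phases. The sky is a Gaussian background plus a bounded isotropic field generated from independent noise at range $O(1/L)$. The relative amplitude of this field is below a constant that does not depend on $L$. For all such skies, the relative entropy of the entire array of moduli from its Gaussian counterpart is bounded uniformly in $L$, so no test based on the moduli is consistent. If randomly chosen phases are observed as well, and the skewness stays away from zero, consistent detection is possible if and only if their number is much larger than $L^{4/3}$. If the bispectrum vanishes and the excess kurtosis stays away from zero, the threshold is $L^{3/2}$. An example shows that the restriction on the amplitude cannot be removed.
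\end{abstract}

\maketitle

\section{Introduction}

The simplest inflationary models predict a nearly Gaussian cosmic microwave background (CMB). Unresolved sources, defects and instrumental effects add non-Gaussian structure to the map. Since the form of this structure is seldom known in advance, one would like tests that need no model for it.

Hansen, Marinucci, Natoli and Vittorio \cite{hmnv} proposed such a test, based on the empirical distribution of the $|a_{\ell m}|^2$ normalized by the estimated power spectrum. Its null theory was established in \cite{mp}. They observed that non-Gaussianity created in pixel space is weakened in each coefficient by a central limit effect, and suggested that it should reappear as dependence among the coefficients. They therefore introduced multivariate empirical processes, and conjectured that in a number of circumstances these would be more powerful than the bispectrum and trispectrum. Some dependence must indeed be present, because an isotropic field with independent coefficients is Gaussian \cite{bm}. But all these empirical processes discard the phases. The question is whether the dependence can be seen without them, and if not, how many phases must be put back.

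That phases carry spatial structure is an old observation in image processing and cosmology \cite{ol,cc}. The closest rigorous results concern particular statistics. For independent non-Gaussian data, the empirical law of the Fourier coefficients \cite{fl} and the largest periodogram ordinate \cite{dm} behave as in the Gaussian case. On the sphere there are high-frequency central limit theorems for single multipoles of certain subordinated fields \cite{mpec}. The whole periodogram was compared with independent exponential variables in \cite{cgr}, for Gaussian time series. The entropic central limit theorem of \cite{bg} makes a projection of $d$ independent variables nearly Gaussian in dimensions up to about $\sqrt d$. Here the number of moduli is proportional to the number of degrees of freedom, and the coefficient vector itself may be far from Gaussian.

We study fields
\[
T=T^G+\beta Z=\sum_{\ell,m}a_{\ell m}Y_{\ell m},
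\]
observed on the full sky for $\ell\le L$. Here $T^G$ is Gaussian, and $Z$ is any bounded isotropic field built from independent noise at range $O(1/L)$. We assume that the relative amplitude $\eps$ of $\beta Z$, defined in (\ref{eps}) below, is smaller than a constant independent of $L$. Our main result bounds the information in all the moduli and an arbitrary set of phases. The bound consists of a constant, the part of the bispectrum that these data determine, and an explicit fourth-order term.

Two consequences follow. First, the moduli carry at most $C\eps^8$ units of information at any resolution, so on this class the multivariate processes cannot repair the univariate one. Second, the number of randomly chosen phases needed for consistent detection is of order $L^{4/3}$ for skewed fields, and $L^{3/2}$ for fields with excess kurtosis but no bispectrum.

The proof uses several known devices. These are the Stein--Tikhomirov expansion for locally dependent sums \cite{tikh}, the control of Fisher information by Stein kernels after Gaussian smoothing \cite{lnp,bonis,fathi}, and the revealing of a random set of hidden variables \cite{mont}. The new steps are a correlation inequality for the unobserved signs (Lemma A4) and an induction that withdraws the revealed signs.

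Section \ref{s:mod} gives the model and the main bound, and Section \ref{s:ph} derives the thresholds. Section \ref{s:toy} treats two toy models, and Section \ref{s:end} discusses the scope of the results. The main bound is proved in the Appendix.

\section{The information in the moduli}
\label{s:mod}

Fix $A\ge1$. For $L\ge1$ put $n=(L+1)^2$, and let $\mu$ be the uniform probability measure on the sphere. Choose a maximal $1/L$-separated set of points $x_1,\dots,x_N$. We call a jointly measurable real field $Z$ \emph{short-range} if

(a) $Z$ is isotropic, $\E Z(x)=0$ and $|Z(x)|\le1$;

(b) there are independent random elements $\omega=(\omega_1,\dots,\omega_N)$ such that $Z(x)$ is a function of $x$ and of those $\omega_i$ with $\operatorname{dist}(x,x_i)\le A/L$.

\noindent Condition (b) holds if $Z(x)$ is determined by a white noise or a marked Poisson process within distance $(A-1)/L$ of $x$. One takes for $\omega_i$ the noise in the Voronoi cell of $x_i$. Bounded nonlinear transforms of Gaussian moving averages at that range are thus included, as are clipped sums of small sources of any shape.

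Let $Y_1,\dots,Y_n$ be the functions $Y_{\ell0}$, $\operatorname{Re}Y_{\ell m}$ and $\operatorname{Im}Y_{\ell m}$, for $0\le\ell\le L$ and $1\le m\le\ell$, normalized in $L^2(\mu)$. Then $\sum_aY_a(x)^2=n$. Let $T^G$ be a centered isotropic Gaussian field independent of $\omega$, and let $C_\ell>0$ be the variance of its coefficients of degree $\ell$ in this basis. Put
\begin{equation}
\eps=\frac{|\beta|}{\sqrt{n\min_{\ell\le L}C_\ell}}. \label{eps}
\end{equation}
For a scale-invariant background, $C_\ell\asymp(1+\ell)^{-2}$, we have $\eps\asymp|\beta|$. We may take $\beta\ge0$. The coefficients of $T$, divided by $\sqrt{C_\ell}$, form the vector
\[
X=G+s,\qquad s_a=\eps\sqrt n\,w_a\int ZY_a\,d\mu,\qquad 0<w_a\le1,
\]
where $G$ is standard Gaussian and $w_a^2=\min_{\ell'\le L}C_{\ell'}/C_\ell$. By isotropy the covariance of $s$ is a diagonal matrix $\Gamma$, with entries $\gamma_a$. We write $P$ for the law of $X$. The null law $P_0=N(0,\mathrm{Id}+\Gamma)$ comes from the Gaussian field with the same power spectrum as $T$. The cumulant tensors of $X$ are denoted by $\kappa^{(k)}$, with $\kappa=\kappa^{(3)}$. Norms of tensors are Euclidean.

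For $S\subset\{1,\dots,n\}$, suppose that we observe $X_a$ for $a\in S$ and only $|X_a|$ for $a\notin S$. Let $D(S)$ be the relative entropy of the law of these data under $P$ with respect to their law under $P_0$. Even for $S=\emptyset$, the data determine every $|a_{\ell m}|$.

Call a triple $(a,b,c)$ \emph{visible} if each index outside $S$ occurs in it an even number of times. This means that $X_aX_bX_c$ can be computed from the data. Define
\[
\cB(S)=\sum_{(a,b,c)\ \mathrm{visible}}\kappa_{abc}^2,\qquad
\cT(S)=\frac1{n^2}\iint\Big(\sum_{a\in S}Y_a(x)Y_a(y)\Big)^4d\mu(x)\,d\mu(y).
\]
Throughout, $C$ denotes constants that depend only on $A$.

\head{Theorem 1} \emph{There is $\eps_0=\eps_0(A)>0$ such that, for every $L$, every short-range $Z$, every $\eps\le\eps_0$ and every $S$,}
\[
D(S)\le C\cB(S)+C\eps^8\{1+\cT(S)\}.
\]

No triple is visible when $S=\emptyset$, so $D(\emptyset)\le C\eps^8$. Pinsker's inequality and the Bretagnolle--Huber inequality give the following.

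\head{Corollary} \emph{Under the assumptions of Theorem 1, a test that depends only on $\{|a_{\ell m}|:\ell\le L\}$ and has size $\alpha$ under $P_0$ has power at most $\alpha+C\eps^4$. The sum of its two error probabilities is at least $\frac12\exp(-C\eps^8)$.}

\medskip
This covers every statistic built from the empirical processes of \cite{hmnv}. The number of rows, the spacings and the functional may all depend on $L$, and the test may even be designed with knowledge of $P$.

The idea of the proof is as follows. Draw two independent reconstructions of the missing signs from their conditional law, and let $\tau$ be their coordinatewise product. The information is controlled by the $L^4$ norm of the kernel $\sum_aw_a^2\tau_aY_a(x)Y_a(y)$. If revealing a random fraction $p$ of the signs yields little information, this norm is small with high probability. The correlation inequality turns that into a much smaller mean, which bounds the information at the fraction $p^2$. We then iterate.

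\section{The information in a fraction of the phases}
\label{s:ph}

Select each pair $(\ell,m)$, $0\le m\le\ell\le L$, with probability $p$, independently of the others and of the field. We observe the selected set, the phases of the selected coefficients, and all the moduli. About $pL^2/2$ phases are then known. Let $D_p$ be the relative entropy of these data. A sequence of tests of $P_0$ against $P$ is \emph{consistent} if both error probabilities tend to zero as $L\to\infty$. The model and $p$ may depend on $L$, but $A$ is fixed.

\head{Theorem 2} \emph{Let $Z$ be short-range and $\eps\le\eps_0$.}

\emph{(i) We have $D_p\le C\eps^6(1+np^3)$. A consistent test exists if $p^3\|\kappa^{(3)}\|^2\to\infty$. In particular, if $\liminf\|\kappa^{(3)}\|^2/n>0$, a consistent test exists if and only if $pL^2/L^{4/3}\to\infty$.}

\emph{(ii) Suppose that $\kappa^{(3)}=0$. Then $D_p\le C\eps^8(1+np^4)$, and a consistent test exists if $p^4\|\kappa^{(4)}\|^2\to\infty$. In particular, if $\liminf\|\kappa^{(4)}\|^2/n>0$, a consistent test exists if and only if $pL^2/L^{3/2}\to\infty$.}

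\medskip
The conditions on the cumulants can be checked in pixel space. Consider the filtered map $M(x)=n^{-1/2}\sum_ab_aX_aY_a(x)$, where $|b_a|\le1$ and $b_a$ depends only on the degree. By isotropy, its $k$th cumulant is the inner product of $\kappa^{(k)}$ with $n^{-k/2}\int(bY)^{\otimes k}d\mu$. The squared norm of the latter tensor is $n^{-k}\iint(\sum_ab_a^2Y_a(x)Y_a(y))^k\le1/n$. Hence
\begin{equation}
\|\kappa^{(k)}\|^2\ge n\,\{\operatorname{cum}_kM(x)\}^2 . \label{pixel}
\end{equation}
It is therefore enough that the third, respectively fourth, cumulant of one such map stays away from zero.

\head{Proof of Theorem 2} Let $S$ consist of the real coordinates of the selected coefficients. Then $D_p\le\E D(S)$. Write $1_S=p\mathbf 1+(1_S-p\mathbf 1)$ and split the last vector into the coordinates of real and imaginary parts. Each piece has independent centered entries, so (\ref{basic}) and Lemma A1(iv), with unit weights, give $\E\cT(S)\le C(1+np^4)$.

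A triple whose indices belong to three different pairs $(\ell,m)$ is visible with probability $p^3$. Moreover $\|\kappa\|^2\le C\eps^6n$, by (\ref{Bbound}) at $\tau=\mathbf 1$. Any other triple is visible with probability at most $2p$. By (\ref{slice}) and Lemma A1(i), these other triples have total weight at most $C\eps^6\log n$. Thus
\[
\E\cB(S)\le C\eps^6(np^3+p\log n)\le C\eps^6(1+np^3).
\]
Theorem 1 gives both bounds on $D_p$. If $D_p$ is bounded along a subsequence, no test is consistent.

For the converse let $k=3$ in case (i) and $k=4$ in case (ii). Let ${:}X^{\otimes j}{:}$ denote the Wick powers relative to $P_0$. Under $P$, their means vanish for $1\le j<k$ and equal $\kappa^{(k)}$ for $j=k$. Derivatives of Wick powers are lower Wick powers. Applying the Poincar\'e inequality of Lemma A3 $j$ times, we get
\begin{equation}
\Var\langle R,{:}X^{\otimes j}{:}\rangle\le C\|R\|^2,\qquad j\le k, \label{wick}
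\end{equation}
for every symmetric tensor $R$. The same bound holds under $P_0$.

Let $R_S$ be the restriction of $\kappa^{(k)}$ to $S^k$. Given $S$, the observable statistic $\langle R_S,{:}X^{\otimes k}{:}\rangle$ has mean $0$ under $P_0$ and $\|R_S\|^2$ under $P$. Thresholding it at $\|R_S\|^2/2$ gives errors at most $C/\|R_S\|^2$. It remains to show that $\|R_S\|\to\infty$ in probability.

The slice $\kappa_a^{(k)}$ with first index $a$ satisfies $\langle\kappa^{(k)}_a,R\rangle=\E[X_a\langle R,{:}X^{\otimes(k-1)}{:}\rangle]$. By (\ref{wick}) its norm is at most $C$. Removing one selected pair therefore lowers $\|R_S\|^2$ by at most $C$, and these decrements sum to at most $k\|R_S\|^2$. The Efron--Stein inequality gives $\Var\|R_S\|^2\le C\E\|R_S\|^2$. Since $\E\|R_S\|^2\ge p^k\|\kappa^{(k)}\|^2\to\infty$, the claim follows. \done

\section{Two toy models}
\label{s:toy}

Take a white background, $C_\ell=1/n$, so that $\eps=\beta$. Place caps of radius $r_0=1/(4L)$ at the points of a Poisson process of intensity $\eta n\mu$, where $0<\eta\le1$. In Model I, $Z$ is the indicator of the union of the caps, minus its mean. In Model II, the caps receive independent fair signs, and $Z$ is their signed sum clipped to $[-1,1]$. Both fields are short-range with $A=2$.

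\head{Proposition} \emph{(i) For each small enough $\eta$ there is $c_\eta>0$ such that $\|\kappa^{(3)}\|^2\ge c_\eta\eps^6n$ in Model I, while $\kappa^{(3)}=0$ and $\|\kappa^{(4)}\|^2\ge c_\eta\eps^8n$ in Model II.}

\emph{(ii) There are fixed $\eta$ and $\eps$ for which Model I can be detected consistently from the moduli alone.}

\medskip
Part (i) shows that both thresholds of Theorem 2 occur. It also separates the moduli from the bispectrum. In Model I with $L^{-1/3}\ll\eps\ll1$, the bispectrum test is consistent, while the power of every test based on the moduli exceeds its size by $o(1)$. Part (ii) shows that Theorem 1 is false without a bound on $\eps$.

\head{Proof of the Proposition} Here $c$ denotes positive absolute constants. We use $P_\ell(\cos t)\ge1-\ell(\ell+1)t^2/4\ge7/8$ for $\ell\le L$ and $t\le2r_0$.

(i) Fix $x$. Let $\Phi(y)$ be the square of $\sum_{\ell\le L/2}(2\ell+1)P_\ell(x\cdot y)$, normalized to have integral one. It defines a filter with $|b_a|\le1$, and $\Phi\ge cn$ within distance $2r_0$ of $x$. By (\ref{pixel}) it suffices to bound from below the cumulants of $\Lambda=\int\Phi Z\,d\mu$.

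With probability at least $c\eta$, there is exactly one center within $3r_0$ of $x$, and it lies within $r_0$ of $x$. Its cap then meets no other cap and has $\Phi$-mass at least $c$. In Model I we have $\Lambda\ge c-\eta$ on this event and $\Lambda\ge-\eta$ always. So $\E\Lambda^3\ge c\eta-\eta^3$ for small $\eta$. In Model II the law of $Z$ is symmetric, and on the same event $|\Lambda|\ge c$ for at least one of the two signs of this cap. Hence $\E\Lambda^4\ge c\eta$, whereas $\E\Lambda^2\le\E Z(x)^2\le\eta$.

(ii) The covariance of $Z(x)$ and $Z(y)$ vanishes beyond distance $2r_0$. It is at least $c\eta n$ times the measure of the intersection of the caps at $x$ and $y$. Integrating against $P_\ell$ gives $\gamma_a\ge c\eps^2\eta$.

With probability tending to one, there are at most $2\eta n$ centers and $|G|^2\le2n$. For $0<h<1$, move the centers to an $h/L$-net with at most $Cn/h^2$ points. This changes $Z$ by at most $C\eta h$ in squared $L^2$ norm. Consider the vector of the $n'=L(L+1)/2\ge n/4$ whitened moduli with $m\ge1$. It then lies within squared distance $Cn(1+\eps^2\eta h)$ of one of at most $(C/(\eta h^2))^{2\eta n}$ fixed vectors.

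Under $P_0$ these moduli are independent, with densities at most $C/(\eps\sqrt\eta)$. Put $\eps^2=1/(\eta h)$. By the formula for the volume of a ball, each of the balls above has $P_0$-probability at most $(Ch)^{n'/2}$. Choose $h$ so that this is at most $e^{-n}$, and then $\eta$ so that there are at most $e^{n/2}$ balls. Rejecting on their union is a consistent test. \done

\section{Comments and conclusions}
\label{s:end}

For weak short-range fields, the central limit effect noticed in \cite{hmnv} extends from a single coefficient to the joint law of all the moduli, up to a bounded amount of information. Any advantage of the empirical process over higher-order spectra, in the sense of consistency, must be sought outside this class. The suggestion in \cite{hmnv} to bring in selection rules fits Theorem 2, since its thresholds are attained by the bispectrum and trispectrum of the selected coefficients.

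Our results assume a full sky, one coordinate frame and a bounded $Z$. They do not cover long-range alternatives, such as primordial non-Gaussianity of the local type, or sparse bright features. They therefore do not conflict with the detections reported in the simulations of \cite{hmnv}. The value of $\eps_0$ given by the proof is very small, and we have not located the amplitude at which the moduli start to give consistent tests.

\appendix

\section{}

This appendix proves Theorem 1. We assume $\eps\le1$. Products of vectors, such as $\sigma s$, are taken coordinatewise, and integrals on the sphere are with respect to $\mu$.

\subsection{Estimates for the harmonic kernels}

For $t\in\mathbb R^n$ and real $k\ge2$ put
\[
U_t(x,y)=\sum_aw_a^2t_aY_a(x)Y_a(y),\qquad N_k(t)=n^{2-k}\iint|U_t|^k,\qquad Q=N_4 .
\]
Each $N_k^{1/k}$ is a norm, and $N_2(t)\le|t|^2$. Expanding the fourth power shows that $Q$ is a polynomial with nonnegative coefficients, and that $Q(1_S)\le\cT(S)$. For $t\in[-1,1]^n$,
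\begin{equation}
|U_t|\le n,\qquad\int U_t(x,y)^2d\mu(y)\le n,\qquad N_{k'}(t)\le N_k(t)\le n\quad(k'\ge k). \label{basic}
\end{equation}

\head{Lemma A1} \emph{The following bounds hold.}

\emph{(i) $\iint(\sum_aY_a(x)^2Y_a(y)^2)^2\le Cn^2$ and $\sum_a\|Y_a\|_4^4\le Cn\log n$.}

\emph{(ii) $N_3(t)\le Cn(|t|^2/n)^{4/3}$ for $t\in[-1,1]^n$.}

\emph{(iii) $|\nabla Q(\tau)|\le C\sqrt n\,(Q(\tau)/n)^{3/5}$ for $\tau\in[-1,1]^n$.}

\emph{(iv) If $\xi$ has independent centered coordinates bounded by $2$, then $\E Q(\xi)\le C$ and $\E N_3(\xi)\le C\sqrt n$.}

\head{Proof of Lemma A1} For $0\le m\le\ell$ put $\lambda=\ell+\frac12$ and $\alpha_m=1-m^2/\lambda^2\ge(\lambda-m)/\lambda$. Let $z$ be the cosine of the colatitude. The pointwise estimates of \cite{ccm} (stated in its Section 1) give
\begin{equation}
|Y_{\ell m}|^2\le C(\varrho+|z^2-\alpha_m|)^{-1/2}, \label{ccm}
\end{equation}
with $\varrho=(1+\ell)^{-2}$ in all cases, and with $\varrho=(1+\ell)^{-1}$ if $m\ge\lambda/2$.

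(i) For $\varrho,\alpha,\alpha'\in[0,1]$ we have
\[
\int_0^1(\varrho+|u-\alpha|)^{-1/2}(\varrho+|u-\alpha'|)^{-1/2}du\le C\log\frac4{\varrho+|\alpha-\alpha'|}.
\]
Let $m\le m'$. In $\int|Y_{\ell m}Y_{\ell m'}|^2$ substitute $u=z^2$ and split at $u=\alpha_m/2$. Below this point $|Y_{\ell m}|^2\le C\alpha_m^{-1/2}$, and above it the Jacobian $u^{-1/2}$ obeys the same bound. Since $\alpha_m-\alpha_{m'}\ge(m'-m)^2/\lambda^2$,
\[
\int|Y_{\ell m}Y_{\ell m'}|^2\le C\alpha_m^{-1/2}\Big(\log\frac{4\lambda}{\lambda-m'}+\log\frac{4\lambda}{1+m'-m}\Big).
\]
Summing the case $m=m'$ gives the second claim. With $j=\lambda-m$, the sum of the squares over $m\le m'$ is at most $C\sum_j\lambda\log^2(4\lambda/j)\le C\lambda^2$. So degree $\ell$ contributes at most $C\lambda$ to the $L^2$ norm of $\sum_aY_a^2\otimes Y_a^2$. Summing over $\ell$ gives the first claim.

(ii) For $h=1,\frac12,\frac14,\dots$, let $I_h$ be the set of indices with $h/2<\sqrt{\alpha_m}\le h$. It contains at most $C\lambda h^2$ indices of degree $\ell$, so $|I_h|\le Cnh^2$. If $h\le\frac12$, these indices have $m\ge\lambda/2$, and the values $\alpha_m$ are $1/\lambda$-separated. By (\ref{ccm}), the sum of $Y_a^2$ over those of degree $\ell$ is at most $C\sum_{1\le i\le C\lambda h^2}(\lambda/i)^{1/2}\le C\lambda h$. Hence $\sum_{a\in I_h}Y_a^2\le Cnh$, which also holds for $h=1$. Integrating (\ref{ccm}) gives $\|Y_a\|_3^3\le Ch^{-1/2}$ on $I_h$.

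Suppose that $t$ is supported in $I_h$, and put $F(x)=\sum_at_a^2Y_a(x)^2$. Then $\int U_t(x,y)^2d\mu(y)\le F(x)$ and $U_t(x,y)^2\le CnhF(x)$. By Minkowski's inequality,
\[
N_3(t)\le Cn^{-1}(nh)^{1/2}\int F^{3/2}\le Cn^{-1/2}|t|^3 .
\]
For general $t\in[-1,1]^n$, the part in $I_h$ has norm at most $C|t|^{8/9}(\sqrt n\,h)^{1/9}$. The triangle inequality for $N_3^{1/3}$ gives (ii).

(iii) Put $t=\nabla Q(\tau)/4$. By symmetry and (\ref{basic}), $|t_a|\le n^{-2}\iint|U_\tau|^3Y_a(x)^2\le1$. H\"older's inequality and (ii) give
\[
|t|^2=n^{-2}\iint U_\tau^3U_t\le N_3(t)^{1/3}N_{9/2}(\tau)^{2/3}\le Cn\,(|t|^2/n)^{4/9}(Q(\tau)/n)^{2/3}.
\]
Solving for $|t|$ proves (iii).

(iv) We have $\E U_\xi(x,y)^4\le C(\sum_aY_a(x)^2Y_a(y)^2)^2$. Now use (i) and $N_3\le(N_2N_4)^{1/2}$. \done

\subsection{An expansion for short-range fields}

Let $E_i$ be the Voronoi cell of $x_i$. Put $d=(2A+2)/L$, and let $E_i^*$ be the cap of radius $3d+1/L$ about $x_i$. These caps have measure at most $C/n$, and each point lies in at most $C$ of them. Call a vector $V$ \emph{local at $i$} if $V_a=\eps\sqrt n\,w_a\int\chi Y_a$ for some function with $|\chi|\le1_{E_i^*}$. If $V_i$ is local at $i$ for each $i$, Bessel's inequality and duality give
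\begin{equation}
\Big|\sum_ib_iV_i\Big|^2\le C\eps^2|b|^2,\qquad\sum_i(t\cdot V_i)^2\le C\eps^2|t|^2 . \label{bessel}
\end{equation}

\head{Lemma A2} \emph{There are tensors $T_k=T_k(\omega)$ of order $k+1$, symmetric in their last $k$ indices, such that every translate $F$ of a Gaussian density satisfies}
\begin{equation}
\E[s_aF(s)-\gamma_a\partial_aF(s)]=\sum_{k\ge2}\E\langle T_k^a,\nabla^kF(s)\rangle . \label{stein}
\end{equation}
\emph{Here $T_k^a$ is the slice with first index $a$. Moreover $T_2=\kappa/2$, and}
\begin{equation}
T_k=\sum_i\int V_0\otimes\dots\otimes V_k\,d\pi_{ik}, \label{rep}
\end{equation}
\emph{where $\pi_{ik}$ is a random signed measure on tuples of vectors local at $i$, with total variation at most $C^k/k!$.}

\head{Proof of Lemma A2} Write $s=\sum_iv_i$, where $v_i$ is the contribution of $E_i$. Fix $i$. For $q=0,1,2,3$ let $V^q$ be the sum of the $v_j$ with $\operatorname{dist}(x_i,x_j)\le qd$. These vectors are local at $i$, and $(V^0,\dots,V^{q-1})$ is independent of $s-V^q$. For $\zeta\in\mathbb C^n$ put $e_q=1-e^{-\zeta\cdot V^q}$. Any bounded function $\xi$ of $(V^0,\dots,V^{q-1})$ then satisfies
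\[
\E[\xi e^{\zeta\cdot s}]=\E[\{\E\xi+(\xi-\E\xi)e_q\}e^{\zeta\cdot s}].
\]
Apply this first to $v_i$, with $q=1$. Apply it next, with $q=2$, to the resulting term of degree one in $\zeta$, namely $\xi_1=v_i(\zeta\cdot V^1)$. Apply it finally, with $q=3$, to the resulting term of degree two,
\[
\xi_2=-\tfrac12v_i(\zeta\cdot V^1)^2+(\xi_1-\E\xi_1)(\zeta\cdot V^2).
\]
Expanding the $e_q$, summing over $i$ and symmetrizing, we get
\[
\E[s_ae^{\zeta\cdot s}]=\sum_{k\ge1}\E[\langle T_k^a,\zeta^{\otimes k}\rangle e^{\zeta\cdot s}],
\]
with $T_k$ of the form (\ref{rep}). The tensors $T_1$ and $T_2$ are deterministic. Comparing Taylor coefficients at $\zeta=0$ shows that $T_1=\Gamma$ and $T_2=\kappa/2$. For imaginary $\zeta$ the series is dominated by $Cne^{C|\zeta|}$, so Fourier inversion gives (\ref{stein}). \done

We record two consequences. The representation of $T_1$ and (\ref{bessel}) give $\gamma_a\le C\eps^2$. We take $\eps_0$ so small that $\gamma_a\le\frac14$. Next, a vector local at $i$ has $V_a^4\le C\eps^4n^{-1}\int_{E_i^*}Y_a^4$. Contract (\ref{rep}) for $k=2$ with a unit vector, and use H\"older's inequality and (\ref{bessel}). This gives
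\begin{equation}
\sum_c\kappa_{abc}^2\le C\eps^6n^{-1}\|Y_a\|_4^2\|Y_b\|_4^2 . \label{slice}
\end{equation}

\subsection{Random signs and the likelihood ratio}

Given $S$, let $\sigma_a=1$ for $a\in S$, and let the other $\sigma_a$ be independent fair signs. Let $G_\theta$ be a standard Brownian motion in $\mathbb R^n$, with $\sigma$, $\omega$ and the Brownian motion independent. For $\theta\in[\frac12,1]$ put
\[
W_\theta=\sigma s+G_\theta .
\]
Let $f$ be the density of $W_\theta$, and $g$ that of $N(0,\theta\,\mathrm{Id}+\Gamma)$. Put $\Psi=\log(f/g)$ and $D_\theta(S)=\E\Psi(W_\theta)$. Both densities are even in each coordinate outside $S$, so $D_1(S)=D(S)$.

By data processing, $D_\theta(S)$ is nonincreasing in $\theta$. For $a\notin S$, the density for $S$ is the average of the density for $S\cup\{a\}$ and its reflection in coordinate $a$. Therefore
\begin{equation}
0\le D_\theta(S\cup\{a\})-D_\theta(S)\le\log2 . \label{incr}
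\end{equation}
Let $S_p$ be obtained by adding each index to $S$ independently with probability $p$. Put $\Delta(\theta,p)=\E D_\theta(S_p)$. This is nondecreasing in $p$.

\head{Lemma A3} \emph{(i) If $F$ is smooth and $\nabla F$ has polynomial growth, then $\Var F(X)\le C\E|\nabla F(X)|^2$.}

\emph{(ii) In the model with the random set $S_p$, the probability that $\Psi(W_\theta)>\Delta(\theta,p)+3n^{3/4}$ is at most $Cn^{-2}$.}

\head{Proof of Lemma A3} Put $\bar F(s)=\E_GF(s+G_\theta)$. Resampling $\omega_i$ changes $s$ by a vector $d_i$ that is twice a vector local at $i$. Then $\bar F(s+d_i)-\bar F(s)$ is the covariance of $F(s+G_\theta)$ with $\exp(d_i\cdot G_\theta/\theta-|d_i|^2/2\theta)$. These exponentials have covariance matrix $(e^{d_i\cdot d_j/\theta}-1)_{ij}$. Its operator norm is at most $C$, by (\ref{bessel}) and the submultiplicativity of the operator norm under entrywise products. With the Gaussian Poincar\'e inequality, we obtain
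\begin{equation}
\sum_i\{\bar F(s+d_i)-\bar F(s)\}^2\le C\Var_GF(s+G_\theta)\le C\E_G|\nabla F(s+G_\theta)|^2 . \label{es}
\end{equation}
The Efron--Stein inequality now gives (i).

For (ii), first condition on $S_p$. By evenness, $\Psi(W_\theta)$ has the law of $\Psi(s+G_\theta)$. We have $|s|\le\sqrt n$ and $\nabla\log f(y)=(\E[\sigma s\mid W_\theta=y]-y)/\theta$. Hence $|\nabla\Psi(y)|\le C(|y|+\sqrt n)$. We bound three sources of fluctuation.

The Gaussian inequality $\E_G|F-\E_GF|^8\le C\E_G|\nabla F|^8$ \cite{pisier} shows that $\Psi(s+G_\theta)-\bar\Psi(s)$ exceeds $n^{3/4}$ with probability at most $Cn^{-2}$.

For $F=\Psi$, the left side of (\ref{es}) is always at most $Cn$. By \cite{blm}, a function of independent variables whose squared resampling differences always sum to at most $v$ exceeds its mean by $u$ with probability at most $e^{-u^2/4v}$. So $\bar\Psi(s)-D_\theta(S_p)$ exceeds $n^{3/4}$ with probability at most $e^{-\sqrt n/C}$.

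Finally, (\ref{incr}) and the bounded differences inequality give the same bound for $D_\theta(S_p)-\Delta(\theta,p)$. \done

\subsection{A correlation inequality for the signs}

Given $W_\theta$, let $(\sigma',\omega')$ be a conditionally independent copy of $(\sigma,\omega)$, and put $\tau=\sigma\sigma'$. We write $\E_\theta$ for expectation in this construction. For a set $J$ of indices let $\sigma_J=\prod_{a\in J}\sigma_a$, and similarly for $\tau$. Then
\[
\E_\theta\tau_J=\E\big(\E[\sigma_J\mid W_\theta]^2\big).
\]
This is nonincreasing in $\theta$, and hence so is $\E_\theta Q(\tau)$. For $\delta>0$ define the vector $r=\sum_{k\ge2}r^{(k)}$ by
\[
r_a^{(k)}=k!\,\delta^{-k}\sum_{b_1,\dots,b_k}T_k(\omega)_{ab_1\dots b_k}T_k(\omega')_{ab_1\dots b_k}\,\tau_{b_1}\cdots\tau_{b_k}.
\]
All noise levels below are required to lie in $[\frac12,1]$.

\head{Lemma A4} \emph{We have $D_\theta(S)\le\E_{\theta-\delta}[\tau\cdot r]$. Moreover, every polynomial $F$ with nonnegative coefficients satisfies}
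\begin{equation}
\E_\theta F(\tau)\le\E F(\sigma)+C\,\E_{\theta-\delta}[\nabla F(\tau)\cdot r]. \label{corr}
\end{equation}

\head{Proof of Lemma A4} Let $\varphi_\theta$ be the density of $G_\theta$, and put $f_J(y)=\E[\sigma_J\varphi_\theta(y-\sigma s)]$. Put $\rho_a=\theta+\gamma_a$ and $\cA_a=\rho_a\partial/\partial y_a+y_a$. Direct differentiation gives
\[
\cA_a\varphi_\theta(y-\sigma s)=\sigma_a\Big(s_a-\gamma_a\frac{\partial}{\partial s_a}\Big)\varphi_\theta(y-\sigma s).
\]
Apply (\ref{stein}) for each fixed $\sigma$. Write $\varphi_\theta=\varphi_{\theta-\delta}*\varphi_\delta$, and let the derivatives fall on $\varphi_\delta$. With $G'=(G_\theta-G_{\theta-\delta})/\sqrt\delta$ and $H_k$ the Hermite tensors, this gives
\[
\frac{\cA_af_J(y)}{f(y)}=\E\Big[\sigma_J\sigma_a\sum_{k\ge2}\delta^{-k/2}\langle\sigma^{\otimes k}T_k^a,H_k(G')\rangle\,\Big|\,W_\theta=y\Big].
\]
By Jensen's inequality, the second moment can only increase if we condition on $(W_{\theta-\delta},G')$ instead. The vector $G'$ is independent of $(\sigma,\omega,W_{\theta-\delta})$. Hermite tensors of different orders are orthogonal, and $\E\langle R,H_k(G')\rangle^2=k!\|R\|^2$ for symmetric $R$. Hence, for all $J$ and $a$,
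\begin{equation}
\int\frac{(\cA_af_J)^2}f\,dy\le\sum_{k\ge2}\frac{k!}{\delta^k}\,\E\big\|\E[\sigma_J\sigma_a\sigma^{\otimes k}T_k^a\mid W_{\theta-\delta}]\big\|^2=\E_{\theta-\delta}[\tau_J\tau_ar_a]. \label{replica}
\end{equation}
The Gaussian logarithmic Sobolev inequality \cite{gross} reads $D_\theta(S)\le\sum_a(2\rho_a)^{-1}\int(\cA_af)^2/f$. The case $J=\emptyset$ of (\ref{replica}) thus proves the first claim.

Next let $a\in J\setminus S$. Fix the other coordinates, and regard $f$ and $f_J$ as functions of $u=y_a$. Then $f$ is even and $f_J$ is odd, so
\[
f_J(u)=\rho_a^{-1}\int_0^ue^{-(u^2-z^2)/2\rho_a}\cA_af_J(z)\,dz .
\]
The function $e^{u^2/2\theta}f(u)$ is a positive mixture of the functions $\cosh(us_a/\theta)$. Therefore $f(z)\le e^{(u^2-z^2)/2\theta}f(u)$ for $0\le z\le u$. Since $\rho_a\le3\theta/2$, we have $1/(2\rho_a)-1/(4\theta)\ge1/12$. It follows that
\[
\frac{|f_J(u)|}{\sqrt{f(u)}}\le2\int_0^ue^{-(u-z)^2/12}\frac{|\cA_af_J(z)|}{\sqrt{f(z)}}\,dz,\qquad u\ge0 .
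\]
Apply Young's inequality and integrate over the other coordinates. With (\ref{replica}), this yields
\begin{equation}
\E_\theta\tau_J=\int\frac{f_J^2}f\,dy\le C\,\E_{\theta-\delta}[\tau_J\tau_ar_a]. \label{hardy}
\end{equation}

It suffices to prove (\ref{corr}) for a monomial $F=\prod_a\tau_a^{\nu_a}$. Let $J$ be the set where $\nu_a$ is odd. Then $\nabla F(\tau)\cdot r=\sum_a\nu_a\tau_J\tau_ar_a$, and each term has nonnegative mean by (\ref{replica}). If $J\subset S$, then $F(\tau)=F(\sigma)=1$. Otherwise apply (\ref{hardy}) with any $a\in J\setminus S$. \done

From now on $K$ denotes quantities of the form $e^{C/\delta}$.

\head{Lemma A5} \emph{For every $S$,}
\begin{align}
D_\theta(S)&\le K\{\cB(S)+\eps^8\E_{\theta-2\delta}Q(\tau)\},\label{one}\\
\E_\theta Q(\tau)&\le\E Q(\sigma)+K\,\E_{\theta-\delta}[Q(\tau)\,(Q(\tau)/n)^{1/10}].\label{two}
\end{align}

\head{Proof of Lemma A5} Put $u_{ij}(t)=n\int_{E_i^*}\int_{E_j^*}|U_t|$. If $V$ is local at $i$ and $V'$ is local at $j$, then $|V\cdot tV'|\le\eps^2u_{ij}(t)$. By (\ref{rep}),
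\[
|t\cdot r^{(k)}|\le\frac{C^k\eps^{2k+2}}{k!\,\delta^k}\sum_{i,j}u_{ij}(t)\,u_{ij}(\tau)^k .
\]
H\"older's inequality gives $\sum_{ij}u_{ij}(t)^q\le CN_q(t)$ for $q=2,3,4$, and (\ref{basic}) gives $u_{ij}(\tau)\le C$. So the last sum is at most $C^k|t|Q(\tau)^{1/2}$. For $t=\tau$ it is at most $CN_3(\tau)$ if $k=2$, and at most $C^kQ(\tau)$ if $k\ge3$. Summing over $k$,
\begin{equation}
|r|\le K\eps^6Q(\tau)^{1/2},\qquad|\tau\cdot(r-r^{(2)})|\le K\eps^8Q(\tau). \label{rbound}
\end{equation}
Now (\ref{two}) follows from (\ref{corr}) with $F=Q$ and Lemma A1(iii).

Put $B(\tau)=\sum_{abc}\kappa_{abc}^2\tau_a\tau_b\tau_c$. Then $\E B(\sigma)=\cB(S)$, $B=2\delta^2\tau\cdot r^{(2)}$ and $\nabla B=6\delta^2r^{(2)}$. The estimates for $k=2$ give
\begin{equation}
|B(\tau)|\le C\eps^6N_3(\tau),\qquad|\nabla B(\tau)|\le C\eps^6Q(\tau)^{1/2}. \label{Bbound}
\end{equation}
By Lemma A4 and (\ref{rbound}), $D_\theta(S)\le K\E_{\theta-\delta}[B(\tau)+\eps^8Q(\tau)]$. By (\ref{corr}) with $F=B$, we have $\E_{\theta-\delta}B(\tau)\le\cB(S)+K\eps^{12}\E_{\theta-2\delta}Q(\tau)$. Monotonicity in $\theta$ completes the proof of (\ref{one}). \done

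\subsection{Withdrawing the revealed signs}

Fix $S$ and put $p_*=\max(|S|/n,\,n^{-1/2})^{1/6}$. Let $\mathrm H(\theta,p)$ be the statement
\[
\Delta(\theta,p)\le np^{5/2}.
\]
It remains true when $\theta$ is increased.

\head{Lemma A6} \emph{Suppose that $p_*\le p\le\frac14$ and that $\mathrm H(\theta,p)$ holds. Let $0\le p'\le p^2$. In the model with the random set $S_{p'}$ at noise level $\theta$, the probability that $Q(\tau)>Cnp^{1/3}$ is at most $C/n$.}

\head{Proof of Lemma A6} Put $h=np^{5/2}\ge n^{3/4}$ and $M=\lceil2/p\rceil$. Give each index an independent uniform label in $\{1,\dots,M\}$. Let $I_j$ be the set of indices outside $S_{p'}$ with label $j$. Fix $j$ and write $I=I_j$.

First let $\xi$ consist of independent fair signs on $I$ and zeros elsewhere. By Lemma A1(iv), the set $\mathcal E$ of such vectors with $N_3\le C\sqrt n$ has probability at least $\frac12$. Talagrand's convex distance inequality \cite{tal} gives
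\[
\E\exp\{\operatorname{dist}(\xi,\operatorname{conv}\mathcal E)^2/16\}\le2 .
\]
Outside an event of probability $2e^{-5h}$, we can therefore write $\xi=\xi_0+2t$, with $\xi_0\in\operatorname{conv}\mathcal E$, $t\in[-1,1]^n$ and $|t|^2\le20h$. By convexity and Lemma A1(ii), this implies
\begin{equation}
N_3(\xi)\le C\sqrt n+Cn(h/n)^{4/3}\le Cnp^{10/3}. \label{unif}
\end{equation}

We transfer this bound to $\tau1_I$ by a change of measure. Condition on $S_{p'}$ and the labels. Let $\tilde W$ be $W_\theta$ with each coordinate $a\in I$ multiplied by $\sigma_a$. Then $\tilde W$ is independent of $\sigma1_I$, and it follows the model with the set $S_{p'}\cup I$. Let $\tilde\Psi$ be the log-likelihood ratio of that model.

Consider a reference law under which $\sigma1_I$ is uniform and $W_\theta$ is independent of it, with density $g$. Under this law, draw $\sigma'$ from $W_\theta$ by the same kernel as before. Then $\tau1_I$ is uniform. The true law of $(\sigma1_I,W_\theta,\sigma')$ has density $\exp\tilde\Psi(\tilde W)$ with respect to the reference law.

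The set $S_{p'}\cup I$ is distributed as $S_{p''}$, where $p''\le p'+1/M\le p$. By $\mathrm H(\theta,p)$ and Lemma A3(ii), $\tilde\Psi(\tilde W)>4h$ has probability at most $Cn^{-2}$. Hence $N_3(\tau1_I)$ exceeds the right side of (\ref{unif}) with probability at most
\[
Cn^{-2}+e^{4h}\cdot2e^{-5h}\le Cn^{-2}.
\]
Take a union bound over the $M\le Cn$ labels. Chebyshev's inequality also gives $|S_{p'}|\le3np$ outside an event of probability $1/n$. When all these bounds hold,
\[
Q(\tau)^{1/3}\le N_3(\tau)^{1/3}\le|S_{p'}|^{1/3}+M(Cnp^{10/3})^{1/3}\le C(np^{1/3})^{1/3}.
\]
This proves the lemma. \done

\head{Proof of Theorem 1} Assume the hypotheses of Lemma A6, and let expectations include the average over $S_{p'}$. Lemma A6 and (\ref{two}) give, for $\theta'\ge\theta$,
\[
\E_{\theta'+\delta}Q(\tau)\le\E Q(\sigma)+K+Kp^{1/30}\,\E_{\theta'}Q(\tau).
\]
Start from $Q\le n$ and iterate $1440$ times. After enlarging $K$,
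\begin{equation}
\E_{\theta+1440\delta}Q(\tau)\le K\{\E Q(\sigma)+1+np^{48}\}. \label{iter}
\end{equation}

Take $p'=p^2$. Averaged over $S_{p'}$, the vector $\sigma$ has independent coordinates and mean $p'\mathbf 1+(1-p')1_S$. By (\ref{basic}) and Lemma A1(iv),
\[
\E N_3(\sigma)\le C(np^6+|S|+\sqrt n)\le Cnp^6 .
\]
This bounds $\E Q(\sigma)$, and by (\ref{Bbound}) it bounds $\E\cB(S_{p'})$ up to a constant. Combining (\ref{one}) and (\ref{iter}), we obtain
\begin{equation}
\Delta(\theta+1442\delta,p^2)\le e^{C/\delta}np^6 . \label{step}
\end{equation}

Define
\[
p_k=p_0^{2^k},\qquad\delta_k=\{\log(1/p_k)\}^{-1/2},\qquad\theta_0=\tfrac12,\qquad\theta_{k+1}=\theta_k+1442\delta_k .
\]
Choose $p_0\le\frac14$, depending only on $A$, so small that $\theta_k\le\frac34$ and $e^{C/\delta_k}\le1/p_k$ for all $k$. By (\ref{step}), $\mathrm H(\theta_k,p_k)$ implies $\mathrm H(\theta_{k+1},p_{k+1})$ as long as $p_k\ge p_*$.

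To start the induction, note that $g$ has the same covariance as $f$. So $D_{1/2}$ is at most the relative entropy of $f$ with respect to $\varphi_{1/2}$. By convexity this is at most $\E|s|^2\le\eps^2n$, whatever the revealed set. Thus $\mathrm H(\theta_0,p_0)$ holds if $\eps_0^2\le p_0^{5/2}$.

Now fix $\delta=1/(4\cdot1442)$. We claim that, in the model with the set $S$ itself,
\begin{equation}
\E_{1-2\delta}Q(\tau)\le C\{1+\cT(S)+|S|^4/n^3\}. \label{last}
\end{equation}
Note that $np_*^{24}\le1+|S|^4/n^3$. If $p_*>p_0$, the claim follows from $Q\le n$. Otherwise let $p$ be the last $p_k$ that is at least $p_*$. Then $\mathrm H(\frac34,p)$ holds, and $p^{48}\le p_*^{24}$. Apply (\ref{iter}) with $\theta=\frac34$ and $p'=0$. Lemma A1(iv) gives $\E Q(\sigma)\le C\{1+Q(1_S)\}\le C\{1+\cT(S)\}$, and (\ref{last}) follows.

It remains to absorb the last term of (\ref{last}). Put $U(x,y)=\sum_{a\in S}Y_a(x)Y_a(y)$. For fixed $x$, the function $U(x,\cdot)^2$ has degree at most $2L$. The addition formula therefore gives $U(x,x)^4\le(2L+1)^2\int U(x,y)^4d\mu(y)$. Hence
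\[
|S|^4=\Big(\int U(x,x)\,d\mu(x)\Big)^4\le4n\iint U^4=4n^3\,\cT(S).
\]
Inserting (\ref{last}) into (\ref{one}) at $\theta=1$ completes the proof. \done

\end{document}
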